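\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\HH}{\mathsf H}
\newcommand{\TT}{\mathsf T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sgn}{sgn}

\title{The algebraic degree of the analytic center\\ in continuous- and discrete-time passivity analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analytic center of the linear matrix inequality that certifies passivity of a system with $n$ states and $m$ ports satisfies a cubic matrix equation. In this paper the solutions of that equation are counted. For generic data, their number equals the number of families of $2m$ nonintersecting lattice paths of length $2n$ in which paths at heights congruent modulo $2m$ always step in opposite directions. This number is also the degree of the analytic center as an algebraic function of the data. It is a Catalan number for $m=1$, and it grows like $4^{mn}n^{-(4m^2-1)/2}$ for every fixed $m$. A second formula covers real systems. It follows that, already for $n=m=3$, the analytic center cannot be obtained from finitely many eigenvalue problems of the size of the Hamiltonian matrix.
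\end{abstract}

\section{Introduction}
We consider linear systems
\[
\dot x=Ax+Bu,\quad y=Cx+Du,\qquad\text{or}\qquad x_{k+1}=Ax_k+Bu_k,\quad y_k=Cx_k+Du_k,
\]
with $n$ states and with $m\le n$ inputs and outputs. Their passivity is certified by the solutions of a linear matrix inequality (LMI). The extremal solutions satisfy an algebraic Riccati equation. This equation has at most $\binom{2n}{n}$ isolated solutions, whatever the value of $m$, and they can be read off from the invariant subspaces of one matrix or pencil of order $2n$, see \cite{LanR95}.

A different certificate, the \emph{analytic center} of the LMI, was studied in \cite{GenNV99} and proposed in \cite{BeaMV19} as a source of robust realizations. Bankmann, Mehrmann, Nesterov and Van Dooren \cite{BanMNV19} describe it by a cubic matrix equation, which they solve in closed form for $n=m=1$ and by iteration otherwise. We ask how many solutions this cubic equation has, and whether it can be reduced to a small eigenvalue problem as the Riccati equation can.

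The first question asks for a \emph{maximum likelihood degree} in the sense of Sturmfels and Uhler \cite{StuU10}. Such degrees are known for generic LMIs \cite{ManMMSV}, but the passivity LMI is far from generic. For $m=1$ it is dual to the space of Hankel matrices, whose degree is a Catalan number by a theorem of Micha\l ek, Sturmfels, Uhler and Zwiernik \cite{MicSUZ16}. This scalar problem is closely tied to rational functions with prescribed critical points \cite{Gol91,SemW17}, and its solution rests on the fact that inverses of Hankel matrices form a Grassmannian. For $m\ge2$ one needs block Hankel matrices, for which we know of no earlier formula. We determine the degree for all $n$ and $m$, for complex and for real data, and we answer the second question negatively.

Our method is to add the entries of the block Hankel matrix one at a time and to follow an Euler characteristic. The resulting recursion is modeled on the subword formulas for Chern--Schwartz--MacPherson classes of Schubert cells \cite{Su17,AluMSS,FanGSX25}, but we prove it directly.

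Section~\ref{sec:prelim} recalls the equations and two results on Euler characteristics. The main theorems are stated in Section~\ref{sec:main}, and the count is carried out in Section~\ref{sec:count}. Section~\ref{sec:ex} contains examples. The growth rate is derived in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}
\subsection{The equations of the analytic center}
Put $R=D+D^\HH$ and $d=n+m$. In continuous and discrete time, respectively, the LMI is $W(X)\succeq0$, where
\[
W(X)=\begin{bmatrix}-A^\HH X-XA&C^\HH-XB\\ C-B^\HH X&R\end{bmatrix},\qquad
W(X)=\begin{bmatrix}X-A^\HH XA&C^\HH-A^\HH XB\\ C-B^\HH XA&R-B^\HH XB\end{bmatrix}.
\]
Throughout, $A$ is asymptotically stable and $(A,B)$ is controllable, with $m$ controllability indices that differ by at most one. The last condition holds for generic pairs. We keep $(A,B)$ fixed. A statement holds for \emph{generic} $(C,D)$ if it holds outside a proper real algebraic subset.

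The system is strictly passive if $W(X)\succ0$ for some Hermitian $X$. This is the case on a nonempty open set of $(C,D)$, and the analytic center is then the maximizer of $\det W(X)$ among these $X$.

We call $X\in\C^{n\times n}$ a \emph{stationary point} if $\det W(X)\ne0$ and the derivative of the polynomial $\det W$ vanishes at $X$. In continuous time, for invertible $R$, set
\[
F=R^{-1}(C-B^\HH X),\qquad \widetilde F=(C^\HH-XB)R^{-1},\qquad P=-A^\HH X-XA-\widetilde FRF.
\]
Then $\det W=\det R\det P$, and differentiation shows that the stationary points are the solutions of
\begin{equation}\label{cubic}
P(A-BF)+(A^\HH-\widetilde FB^\HH)P=0,\qquad \det P\ne0.
\end{equation}
For Hermitian $X$ we have $\widetilde F=F^\HH$, and \eqref{cubic} is the cubic equation of \cite[Section~3.1]{BanMNV19}. The condition $\det P\neq0$ excludes in particular the Riccati solutions, for which $P=0$.

\subsection{Euler characteristics}
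We write $\chi$ for the Euler characteristic of complex constructible sets. It is additive, and it can be computed by integrating over the fibers of a morphism. We use two further facts.

The first is due to Dimca and Papadima \cite[Theorem~1]{DimP03}. Let $f$ be a nonconstant homogeneous polynomial on a space of dimension $\ell$, and let $\lambda$ be a generic linear form. Then
\begin{equation}\label{DP}
\#\{h: f(h)\ne0,\ \nabla\ln f(h)=\lambda\}=(-1)^{\ell-1}\chi\{h: f(h)\neq0,\ \lambda(h)=1\}.
\end{equation}
In \cite{DimP03} the left-hand side is the degree of the projective gradient map. This is the same number, since $\nabla\ln f$ is homogeneous of degree $-1$.

The second concerns the Chern--Schwartz--MacPherson class $c(Z)\in H^*(Y)$ of a constructible subset $Z$ of a projective manifold $Y$, which satisfies $\int_Yc(Z)=\chi(Z)$. By \cite[Theorem~1.2]{Sch17}, a smooth hypersurface $\cD$ satisfies
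\begin{equation}\label{CSM}
c(Z\cap\cD)=\frac{[\cD]}{1+[\cD]}\,c(Z)
\end{equation}
under either of the following conditions:
\begin{itemize}
\item[(a)] $\cD$ is transversal to a Whitney stratification adapted to $Z$. This holds for the preimage of a generic hyperplane under a morphism to a projective space.
\item[(b)] Near each point of $\cD$ there are holomorphic coordinates in which $\cD=\{z_1=0\}$ and membership in $Z$ does not depend on $z_1$.
\end{itemize}

\section{The number of stationary points}\label{sec:main}
\subsection{A formula in terms of lattice paths}
Consider $2m$ paths $\xi_1,\dots,\xi_{2m}:\{0,\dots,2n\}\to\Z$ with steps $\pm1$, whose vector of heights at the times $0$ and $2n$ is
\[
\xi^0=(1-2m,\,3-2m,\,\dots,\,2m-1).
\]
We impose the following rule.
\begin{itemize}
\item[(R)] Whenever the heights of two paths are congruent modulo $2m$, their next steps have opposite directions.
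\end{itemize}
By induction, each residue class of the appropriate parity contains exactly two paths at all times. After each step, one of the two has arrived from above and the other from below. Hence (R) is invariant under time reversal.

Let $N(n,m)$ be the number of such families in which no two paths meet. Let $N_\R(n,m)$ be the number of such families in which, at all times,
\[
\xi_{2m+1-i}=-\xi_i,\qquad 0\le\xi_{m+1}<\dots<\xi_{2m},
\]
and in which no path changes direction at a nonzero multiple of $2m$.

Denote by $\mathbb K$ the field of rational functions, with complex coefficients, of the real and imaginary parts of the entries of $C$ and $R$.

\begin{theorem}\label{main}
The following statements hold in continuous and in discrete time.
\begin{enumerate}
\item For generic $(C,D)$ there are exactly $N(n,m)$ stationary points. The entries of the analytic center generate an extension of $\mathbb K$ of degree $N(n,m)$.
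\item If $(A,B)$ is real, then for generic real $(C,D)$ there are exactly $N_\R(n,m)$ stationary points $X\in\C^{n\times n}$ with $X=X^\TT$. As functions of real data, the entries of the analytic center generate an extension of degree $N_\R(n,m)$.
\end{enumerate}
\end{theorem}

For $m=1$, rule (R) gives $\xi_1=-\xi_2$, and we recover $N(n,1)=\frac1{n+1}\binom{2n}n$. Further values, obtained by enumerating the families, are shown in Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{c|cccc|cccc}
&\multicolumn{4}{c|}{$N(n,m)$}&\multicolumn{4}{c}{$N_\R(n,m)$}\\
$n\backslash m$&1&2&3&4&1&2&3&4\\ \hline
1&1&&&&1\\
2&2&3&&&2&3\\
3&5&12&13&&3&6&7\\
4&14&54&72&75&6&16&22&25
\end{tabular}
\caption{The algebraic degree of the analytic center.}\label{tab}
\end{table}

In contrast to the Riccati equation, the exponential growth rate depends on the number of ports.

\begin{theorem}\label{growth}
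For each $m$ there is a constant $\gamma_m>0$ such that
\[
N(n,m)\sim\gamma_m\,4^{mn}\,n^{-(4m^2-1)/2}\qquad(n\to\infty).
\]
\end{theorem}

Theorem~\ref{main} also restricts the possible closed formulas.

\begin{corollary}
Suppose that the analytic center can be obtained, on an open set of data, by finitely many arithmetic operations and eigenvalue problems of order at most $k$. Then no prime factor of $N(n,m)$ exceeds $k$. For real data the same holds with $N_\R(n,m)$. In particular, $n=m=3$ requires $k\ge13$, and $k\geq 7$ for real data.
\end{corollary}
\begin{proof}
The entries lie in a tower of extensions of $\mathbb K$ of degrees at most $k$. The degree of the field that they generate divides the product of these degrees.
\end{proof}

For $n=m=3$ the Hamiltonian matrix has order $6$. So no finite combination of extremal Riccati solutions, Lyapunov equations, square roots and geometric means of $3\times3$ matrices gives the analytic center.

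\subsection{Reduction to block Hankel matrices}
Define
\[
\LL=\{H=(h_{pq})\in\C^{d\times d}: h_{p+m,q}=-h_{p,q+m}\text{ for }1\le p,q\le n\},
\]
and let $\LL^{\rm s}$ be the subspace of matrices with $H=H^\TT$. Multiplying row $p$ by $(-1)^{\lceil p/m\rceil}$ turns $\LL$ into the space of block Hankel matrices with $m\times m$ blocks, truncated to order $d$.

\begin{lemma}\label{reduction}
The number of stationary points and the field degree in Theorem~\ref{main} both equal the degree of the map $\nabla\ln\det$ on $\LL$ in the complex case, and on $\LL^{\rm s}$ in the real case.
\end{lemma}
\begin{proof}
We use the duality of \cite[Section~2]{StuU10}. Write
\[
W(X)=W(0)-\mathcal L(X),\qquad \mathcal L(X)=M_0^\HH XM_1+M_1^\HH XM_0.
\]
In continuous time $M_0=[I\ \ 0]$ and $M_1=[A\ \ B]$. In discrete time $M_0=[A+I\ \ B]/\sqrt2$ and $M_1=[A-I\ \ B]/\sqrt2$. In both cases the Kronecker form of $sM_0-M_1$ consists of right singular blocks whose sizes are the controllability indices. As these differ by at most one, there are invertible $S,T$, real for real data, with $TM_0S=[I_n\ \ 0]$ and $TM_1S=[0\ \ I_n]$. The annihilator of the range of $\mathcal L$ under the bilinear trace pairing is therefore
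\[
\widehat\LL=\{H:M_1HM_0^\HH+M_0HM_1^\HH=0\}=S\,\LL\, S^\HH .
\]
A point $X$ is stationary exactly when $W(X)^{-1}$ exists and belongs to $\widehat\LL$.

By stability, the map from $X$ to the $(1,1)$ block of $\mathcal L(X)$ is bijective. Hence $X\mapsto H=W(X)^{-1}$ is a bijection, rational in both directions, from the stationary points to the invertible $H\in\widehat\LL$ with
\[
\tr(H^{-1}\Delta)=\tr(W(0)\Delta)\quad\text{for all }\Delta\in\widehat\LL .
\]
The left-hand side is the derivative of $\ln\det$ on $\widehat\LL$. The matrices with zero $(1,1)$ block form a complement of the range of $\mathcal L$, so they represent every linear form on $\widehat\LL$ exactly once. The matrices $W(0)$ are the Hermitian ones among them and are Zariski dense. This proves the claim about the number of stationary points.

It also identifies $\mathbb K$ with the function field of the dual space of $\widehat\LL$. The analytic center gives a local inverse of $\nabla\ln\det$, so its entries generate over $\mathbb K$ the function field of the irreducible variety $\widehat\LL$. The degree of this extension is the degree of the map.

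For real data and symmetric $X$, the gradient of $\det W$ is symmetric. The same argument then applies within the complex symmetric matrices.
\end{proof}

\begin{remark}
The discrete-time equations of \cite[Section~3.2]{BanMNV19} also require $R-B^\HH XB$ to be invertible. This is a Zariski open condition on $H$ that holds at the analytic center. For generic data it therefore holds at every stationary point.
\end{remark}

\section{Computation of the degree}\label{sec:count}
We first treat $\LL$. The changes for $\LL^{\rm s}$ are given in Section~\ref{sec:real}.

\subsection{Periodic flags}
Divide $\Z^2$ into classes under translation by $(m,-m)$. List the classes that meet $[1,d]^2$ as $\Gamma_1,\dots,\Gamma_\ell$, in order of nondecreasing $p+q$. Let $r_j$ be the common value of $p-q$ modulo $2m$ on $\Gamma_j$. Every $H\in\LL$ extends uniquely to an array $h=(h_{pq})_{p,q\in\Z}$ that is supported on these classes and satisfies $h_{p+m,q-m}=-h_{pq}$. Each class carries one variable. Let $\LL_j\cong\C^j$ consist of the arrays supported on $\Gamma_1\cup\dots\cup\Gamma_j$.

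Let $V$ be the space of finite linear combinations of basis vectors $e_p,f_q$, where $p,q\in\Z$. Define
\[
\zeta e_p=e_{p+m},\qquad \zeta f_q=-f_{q-m},\qquad he_p=\sum_qh_{pq}f_q,\qquad hf_q=0 .
\]
Then $h\zeta=\zeta h$, and the product of any two such operators $h$ is zero.

We use several orderings of the basis. \emph{Ordering $0$} puts $e_1,\dots,e_m,f_0,f_{-1},\dots,f_{1-m}$ in the positions $1,\dots,2m$, and it is continued so that $\zeta$ advances positions by $2m$. In this ordering $e_p$ precedes $f_q$ exactly when $(p,q)$ lies in
\[
J_0=\{(p,q):\lceil p/m\rceil+\lceil q/m\rceil\le1\}.
\]
Put $J_j=J_{j-1}\cup\Gamma_j$. If $(p,q)\in\Gamma_j$, then $(p-1,q)\in J_{j-1}$. To see this, take $(p,q)\in[1,d]^2$. The claim is clear for $p>1$, while $(0,q)$ lies in $J_0$ if $q\le m$ and is equivalent to $(m,q-m)$ otherwise. Likewise $(p,q-1)\in J_{j-1}$.

Inductively, we obtain \emph{ordering $j$} from ordering $j-1$ by exchanging $f_q$ and $e_p$ for all $(p,q)\in\Gamma_j$. By the preceding observation these two vectors are neighbors. In ordering $j$, the vector $e_p$ precedes $f_q$ exactly when $(p,q)\in J_j$. An initial segment $\{e_p:p\le a\}\cup\{f_q:q>b\}$ always ends at position $a-b$, so the exchanged positions are $p-q$ and $p-q+1$. Let $V^j=(V^j_i)_{i\in\Z}$, where $V_i^j$ is spanned by the vectors in the positions $\le i$ of ordering $j$.

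A \emph{flag} is an increasing chain $\Lambda=(\Lambda_i)_{i\in\Z}$ of subspaces of $V$ such that $\dim\Lambda_i/\Lambda_{i-1}=1$, $\zeta\Lambda_i=\Lambda_{i+2m}$, and $V^0_{i-a}\subset\Lambda_i\subset V^0_{i+a}$ for some $a$. For $v\ne0$ put $\ord v=\lceil i/2m\rceil-1$, where $i$ is the first position of ordering $0$ at which $v$ has a nonzero coefficient, and put $\ord0=\infty$. The \emph{type} of a flag is the sequence $\tau$ given by
\[
\tau_i=\max\{\ord v: v\in\Lambda_i\setminus\Lambda_{i-1}\}.
\]
It satisfies $\tau_{i+2m}=\tau_i+1$. The type $\tau^0$ of $V^0$ has $\tau^0_1=\dots=\tau^0_{2m}=0$.

Let $s_r$ exchange the positions $i$ and $i+1$ for all $i\equiv r\pmod{2m}$. The \emph{$r$-pencil} of $\Lambda$ consists of the flags that agree with $\Lambda$ at all $i\not\equiv r$. It is the projective line of lines in the plane $\Lambda_{r+1}/\Lambda_{r-1}$.

\begin{lemma}\label{pencil}
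Let $\Lambda$ have type $\tau$. If $s_r\tau=\tau$, then all flags of its $r$-pencil have type $\tau$. Otherwise one of the types $\tau,s_r\tau$ occurs at exactly one flag, and the other at all remaining flags.
\end{lemma}
\begin{proof}
Only the entries in positions congruent to $r$ and $r+1$ can change. Give each nonzero element of $\Lambda_{r+1}/\Lambda_{r-1}$ the largest order of its representatives. For every $k$, the elements of order at least $k$ form, together with $0$, a subspace. If the order has a constant value $a$, then $(\tau_r,\tau_{r+1})=(a,a)$ on the whole pencil. Otherwise one line has order $b$, and all others have a common order $a<b$. That line gives $(b,a)$ and the others give $(a,b)$.
\end{proof}

For $h\in\LL_j$ define the flag $\Lambda^j(h)=(I+h)V^j$. Its type is determined by the dimensions of the spaces $\Lambda_i\cap\{\ord\ge k\}$, so it is a constructible function of $h$. Rescaling all $f_q$ by a common factor shows that the type is unchanged when $h$ is multiplied by a nonzero scalar.

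Write $h=h'+xE$, where $h'\in\LL_{j-1}$ and $E$ is supported on $\Gamma_j$ with entries $\pm1$. Then $I+h=(I+h')(I+xE)$. As $x$ ranges over $\PP^1$, the flag $\Lambda^j(h'+xE)$ therefore runs through the $r_j$-pencil of $\Lambda^{j-1}(h')$, which is itself the member at $x=\infty$. In the coordinate $y=1/x$ this family is
\begin{equation}\label{chart}
(I+h')(I+yE^\TT)V^{j-1},\qquad\text{where } E^\TT f_q=\sum_pE_{pq}e_p,\quad E^\TT e_p=0 .
\end{equation}
By Lemma~\ref{pencil}, all types that occur arise from $\tau^0$ by applying the $s_r$. They consequently satisfy
\begin{equation}\label{sum}
\tau_1+\dots+\tau_{2m}=0 .
\end{equation}

\begin{lemma}\label{det}
A matrix $H\in\LL$ is invertible if and only if $\Lambda^\ell(h)$ has type $\tau^0$.
\end{lemma}
\begin{proof}
The space $V_0^\ell$ is spanned by the $e_p$ with $p\le d$ and the $f_q$ with $q>d$. The space $\{\ord\ge0\}$ is spanned by the $e_p$ with $p\ge1$ and the $f_q$ with $q\le0$. Its intersection with $(I+h)V_0^\ell$ is thus isomorphic to the left kernel of $H$. The intersection is zero exactly when $\tau_i<0$ for all $i\le0$, that is, when $\tau_1,\dots,\tau_{2m}\le0$. By \eqref{sum} this means $\tau=\tau^0$.
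\end{proof}

The next lemma is an explicit form of the usual local product decomposition of a flag variety, compare \cite[Appendix]{KazL79}.

\begin{lemma}\label{product}
There is a polynomial map $\Psi:\LL_{j-1}\times\C\to\LL_{j-1}$, with $\Psi(h',0)=h'$ and $\Psi(th',y/t)=t\Psi(h',y)$, such that the flag \eqref{chart} has the same type as $\Lambda^{j-1}(\Psi(h',y))$. Moreover $\Psi(0,y)=0$.
\end{lemma}
\begin{proof}
Call an operator \emph{unitriangular} in an ordering if it adds to each basis vector a combination of later ones. For $h''\in\LL_{j-1}$ put
\[
G=(I+h')(I+yE^\TT)(I-h'').
\]
All three factors are invertible and unitriangular in ordering $j-1$, and hence so is $G$. The block of $G$ that maps the $e_p$ to the $f_q$ is $h'-h''-yh'E^\TT h''$.

Let $\Pi$ set to zero the entries of an array outside $\Gamma_1\cup\dots\cup\Gamma_{j-1}$. The map $h''\mapsto\Pi(h'E^\TT h'')$ on $\LL_{j-1}$ is nilpotent. Indeed, it increases the smallest distance, in ordering $j-1$, between two vectors $e_p,f_q$ joined by a nonzero entry, and these distances are bounded. Hence the equation
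\[
h''+y\,\Pi(h'E^\TT h'')=h'
\]
has a unique solution $h''=\Psi(h',y)$, which is polynomial and satisfies the stated identities.

With this choice, $G$ has no entry from $e_p$ to $f_q$ for $(p,q)\in J_{j-1}\setminus J_0$. These are the only pairs on which the orderings $0$ and $j-1$ disagree. So $G$ is unitriangular in ordering $0$, and therefore preserves orders and types. The flag \eqref{chart} equals $G\Lambda^{j-1}(h'')$.
\end{proof}

\subsection{A recursion for Euler characteristics}
For a generic linear form $\lambda$ on $\LL_j$, define
\[
a_j(\tau)=\chi\{h\in\LL_j:\ \lambda(h)=1,\ \Lambda^j(h)\text{ has type }\tau\},\qquad a_0(\tau)=0 .
\]
Let $\delta_j(\tau)$ be $1$ if $V^j$ has type $\tau$ and $0$ otherwise, and put $\mu_j=\delta_j-a_j$.

\begin{lemma}\label{recursion}
With $s=s_{r_j}$ we have $\mu_j(\tau)=\mu_{j-1}(s\tau)-\mu_{j-1}(\tau)$.
\end{lemma}
\begin{proof}
The type of $V^j$ lists the orders of the basis vectors in ordering $j$, so $\delta_j(\tau)=\delta_{j-1}(s\tau)$. It remains to prove
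\begin{equation}\label{arec}
a_j(\tau)=\delta_{j-1}(\tau)+a_{j-1}(s\tau)-a_{j-1}(\tau).
\end{equation}
By Lemma~\ref{product}, the flags $\Lambda^j(E)$ and $V^{j-1}$ have the same type. This settles the case $j=1$.

For $j\ge2$ let $Y$ be the blow-up of $\PP(\LL_j)$ at the point $[E]$. It consists of the pairs $(h',x)\in(\LL_{j-1}\setminus0)\times\PP^1$ modulo common scaling, and it is a $\PP^1$-bundle over $\PP(\LL_{j-1})$. The exceptional divisor is $\cE=\{x=\infty\}$. Let $\cD$ and $\cD'$ be the preimages of generic hyperplanes of $\PP(\LL_j)$ and $\PP(\LL_{j-1})$. Let $Z\subset Y$ be the locus of type $\tau$, and abbreviate $\chi_Z(U)=\chi(Z\cap U)$.

Writing divisors for their classes, we have $\cD=\cE+\cD'$ and $\cD\cE=0$. Hence
\[
\frac{\cE}{1+\cE}+\frac{\cD'}{1+\cD'}-\frac{2\,\cE\cD'}{(1+\cE)(1+\cD')}
=\frac{\cD}{1+\cD+\cE\cD'}=\frac{\cD}{1+\cD}.
\]
Formula \eqref{CSM} applies to $(Z,\cD)$, $(Z,\cD')$ and $(Z\cap\cE,\cD')$ by condition (a). It applies to $(Z,\cE)$ by condition (b). Indeed, near a point of $\cE$ some component $\Psi_k$ of $\Psi$ is nonzero. The functions $y\Psi_k$ and $\Psi_i/\Psi_k$, $i\ne k$, are local coordinates on $Y$, and by Lemma~\ref{product} the type depends only on the latter ones. Multiplying the identity above by $c(Z)$ and integrating, we get
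\[
\chi_Z(\cD)=\chi_Z(\cE)+\chi_Z(\cD')-2\chi_Z(\cE\cap\cD').
\]
The affine hyperplane $\{\lambda=1\}$ consists of the point $[E]$ and of $Y\setminus(\cE\cup\cD)$. Therefore
\[
a_j(\tau)=\delta_{j-1}(\tau)+\chi_Z(Y)-\chi_Z(\cE)-\chi_Z(\cD)
=\delta_{j-1}(\tau)+\chi_Z(Y\setminus\cD')-2\chi_Z(\cE\setminus\cD').
\]
Here $\chi_Z(\cE\setminus\cD')=a_{j-1}(\tau)$. A point and an affine line have Euler characteristic $1$, and $\chi(\PP^1)=2$. So Lemma~\ref{pencil} and integration over the fibers give $\chi_Z(Y\setminus\cD')=a_{j-1}(\tau)+a_{j-1}(s\tau)$, whether or not $s\tau=\tau$. This proves \eqref{arec}.
\end{proof}

\subsection{The complex case}\label{sec:complex}
We now prove the first part of Theorem~\ref{main}. By \eqref{DP} and Lemmas~\ref{reduction} and~\ref{det}, the required degree is $(-1)^{\ell-1}a_\ell(\tau^0)$. The zero matrix is singular, so $\delta_\ell(\tau^0)=0$ and the degree equals $(-1)^\ell\mu_\ell(\tau^0)$.

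Expanding the recursion expresses $\mu_\ell(\tau^0)$ as a sum over \emph{walks} from $\tau^0$ to $\tau^0$. At step $j$ a walk either \emph{moves} from $\tau$ to $s_{r_j}\tau$, with weight $1$, or \emph{rests}, with weight $-1$. If $s_{r_j}\tau=\tau$, the two terms cancel. We call such a step \emph{blocked}, and we retain only the walks without blocked steps.

Represent a type by $2m$ \emph{particles} at the positions $i$ with $\tau_i=0$. There is one particle in each residue class modulo $2m$. A step $s_r$ is blocked exactly when two particles share a pair $\{i,i+1\}$ with $i\equiv r$. Thus particles never pass each other. The product of the moves of a walk then fixes $1,\dots,2m$, so it is the identity of the affine symmetric group, of which the $s_r$ are the Coxeter generators \cite[Section~8.3]{BjoB05}. The number of moves is therefore even. Every walk has weight $(-1)^\ell$, and the degree is the number of walks.

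Group the steps with $p+q=t+1$ into \emph{layer} $t$, for $1\le t\le2d-1$. This layer consists of the $s_r$ with
\[
r\equiv t-1\pmod 2,\qquad |r|<\min(t,2d-t),
\]
each residue modulo $2m$ being taken once. Its steps act on disjoint pairs of positions. For $m\le t\le m+2n$ the pairs cover $\Z$, and we call the layer \emph{full}.

We claim that a walk must move at every step of the layers $t<m$. Suppose that before layer $t$ the particles in $[1-m,m]$ are at
\[
2-t,\ 4-t,\ \dots,\ t\qquad\text{and}\qquad t+1,\dots,m,
\]
as is the case for $t=1$. Layer $t+1$ uses the pairs $\{t,t+1\},\{t-2,t-1\},\dots$. To avoid blocking there, the particle at $t$ must move to $t-1$, then the one at $t-2$ must move to $t-3$, and so on. This reproduces the pattern for $t+1$. The other $m$ particles form the mirror image under $i\mapsto2m+1-i$, so these moves cause no blocking. On entering layer $m$, there is therefore one particle in each pair $\{r,r+1\}$ with $r=1-m,3-m,\dots,3m-1$. By time reversal, the walk must leave layer $m+2n$ in this same configuration, and its remainder is then determined.

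If a particle lies in the pair $\{r,r+1\}$ of the full layer $m+t$, give it the height $r-m$ at time $t$. The heights at the times $0$ and $2n$ are $\xi^0$. A full layer has no blocked step exactly when the heights are distinct. Of two particles with congruent heights, one is in the upper and one in the lower position of its pair, and the choice between moving and resting decides freely which is which. The particle left in an upper position gains one unit of height in the next layer, and the other loses one. This is rule (R). The choices in the last full layer are fixed by the configuration in which it must be left. Hence the walks are in bijection with the families counted by $N(n,m)$. \qed

\subsection{The real case}\label{sec:real}
For $\LL^{\rm s}$ we treat each class together with its transpose as one step, and we let $\LL_j$ consist of symmetric arrays. There are three kinds of steps.
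\begin{itemize}
\item[(i)] If $r\equiv0\pmod{2m}$, there is one variable, and we put $s=s_0$.
\item[(ii)] If $r\not\equiv0,m$, two classes share one variable, and we put $s=s_rs_{-r}$.
\item[(iii)] If $r\equiv m$, there is no variable, because $h_{q+m,q}=-h_{q,q+m}=-h_{q+m,q}$. We put $s=s_m$.
\end{itemize}

\paragraph{Symmetry of types.}
Let $\omega$ be the alternating form with $\omega(e_p,f_p)=1$ that vanishes on all other pairs of basis vectors. It is preserved by $I+h$ and $I+yE^\TT$ when the arrays $h$ and $E$ are symmetric. In each of our orderings, $e_p$ and $f_p$ now occupy positions with sum $1$. Hence our flags satisfy $\Lambda_{-i}=\Lambda_i^\perp$. Since $\ord e_p+\ord f_p=-1$, we also have
\begin{equation}\label{orth}
\omega(v,w)=0\quad\text{whenever}\quad\ord v+\ord w\ge0 .
\end{equation}
Vectors $v\in\Lambda_i\setminus\Lambda_{i-1}$ and $w\in\Lambda_{1-i}\setminus\Lambda_{-i}$ have $\omega(v,w)\ne0$. Thus $\tau_i+\tau_{2m+1-i}\le0$, and \eqref{sum} gives
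\begin{equation}\label{mirror}
\tau_{2m+1-i}=-\tau_i .
\end{equation}

\paragraph{Steps of kinds (i) and (ii).}
The subspace $\Lambda_r$ still runs through a full pencil between fixed neighbors. In case (ii), the entries of the type at $-r$ and $1-r$ are determined by \eqref{mirror}. So the conclusion of Lemma~\ref{pencil} holds with $s$ in place of $s_r$.

We check that $\Psi(h',y)$ is symmetric. The proof of Lemma~\ref{product}, applied without the symmetry constraint on $h''$, factors $g=(I+h')(I+yE^\TT)$ as $G(I+h'')$. Here $G$ is unitriangular in ordering $0$ and $h''$ is supported on $J_{j-1}\setminus J_0$. This factorization is unique, because such arrays lower positions in ordering $0$. Now take inverse adjoints with respect to $\omega$; they exist since all factors and their inverses are banded. This operation fixes $g$, preserves unitriangularity, and transposes the array $h''$. By uniqueness $h''$ is symmetric. The proof of Lemma~\ref{recursion} now applies without change.

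\paragraph{Steps of kind (iii).}
Let $(q+m,q)$ belong to the class in question. The flags $\Lambda^{j-1}(h)$ and $\Lambda^j(h)$ lie in one $m$-pencil, where they correspond to the lines spanned by $(I+h)f_q$ and $(I+h)e_{q+m}$. The quadratic form $\omega(\zeta^{-1}v,v)$ is well defined on $\Lambda_{m+1}/\Lambda_{m-1}$, and its value at $(I+h)(\alpha e_{q+m}+\beta f_q)$ is $2\alpha\beta$. Our two lines are thus its only isotropic lines.

If $\tau_m=-\tau_{m+1}\ne0$, the exceptional line of Lemma~\ref{pencil} has a representative of order at least $1$. By \eqref{orth} it is isotropic, so the types of the two flags differ by $s_m$. If $\tau_m=0$, both types equal $\tau=s_m\tau$. In either case
\[
\mu_j(\tau)=\mu_{j-1}(s_m\tau).
\]

\paragraph{Counting the walks.}
We obtain walks as before, except that a step of kind (iii) is never blocked and applies $s_m$ whenever this changes the type. Particles again never pass each other, so the product of the moves of a closed walk is the identity. Moves of kind (ii) act as transpositions on the $m$ pairs of residues $\{i,1-i\}$, which the other moves fix. Their number is therefore even. Moves of kind (i) are the only ones that change the parity of $\tau_1+\dots+\tau_m$, so their number is even too. All walks thus have weight $(-1)^{\dim\LL^{\rm s}}$, and by \eqref{DP} the degree is their number.

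The first and last $m$ layers contain no step of kind (iii), so the translation into paths is that of Section~\ref{sec:complex}. Condition \eqref{mirror} makes the family symmetric about height $0$. A step of kind (iii) acts at the heights divisible by $2m$. At a nonzero height it carries the particle across its pair, so the path keeps its direction. By symmetry, two particles can share a pair of such a step only at height $0$, and there they touch and separate. These are the families counted by $N_\R(n,m)$, and the proof of Theorem~\ref{main} is complete. \qed

\section{Examples of small order}\label{sec:ex}
\begin{example}
For $n=m=2$ the degree is $3$, so the analytic center is given by Cardano's formula. In continuous time, take $B=R=I_2$ and
\[
A=\begin{bmatrix}-1&1\\-1&-1\end{bmatrix},\qquad
C=\begin{bmatrix}3&-1\\-1&1\end{bmatrix},\qquad
X=\begin{bmatrix}4+t&-1\\-1&2-t\end{bmatrix}.
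\]
Then
\[
P=\begin{bmatrix}5-t^2&-4-2t\\-4-2t&5-t^2\end{bmatrix},\qquad
A-BF=\begin{bmatrix}t&1\\-1&-t\end{bmatrix},
\]
and \eqref{cubic} reduces to the irreducible equation $t^3-7t-4=0$. The root $t\approx-0.60$ gives the analytic center. The roots $t\approx-2.29$ and $t\approx2.90$ give Hermitian solutions with indefinite $P$.
\end{example}

\begin{example}
Let $n=m=3$. The first step is forced and leads to $(-6,-4,-2,2,4,6)$. The second step leads to one of
\[
(-5,-3,-1,1,3,5),\qquad(-7,-3,-1,1,3,7),\qquad(-7,-5,-3,3,5,7).
\]
After the third step, the vector $(-6,-4,-2,2,4,6)$ has been reached in three ways, and each of
\begin{gather*}
(-6,-4,-2,0,4,8),\qquad(-8,-4,0,2,4,6),\\
(-8,-6,-2,2,6,8),\qquad(-8,-6,-4,4,6,8)
\end{gather*}
in one way. By time reversal, $N(3,3)=3^2+4=13$.
\end{example}

\section{Concluding remarks}
We have expressed the algebraic degree of the analytic center of the passivity LMI as a number of lattice path families, for all state and port dimensions. The complex count is also the degree of the gradient map of the generic block Hankel determinant. We have not treated controllability indices that differ by more than one. Nor have we determined the constants $\gamma_m$ for $m\ge2$, the Galois group of \eqref{cubic}, or how many of its solutions are Hermitian.

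\appendix
\section{Growth of the degree}\label{app}
In this appendix we prove Theorem~\ref{growth}. Put $k=2m$ and $\Delta(\xi)=\prod_{i<j}(\xi_j-\xi_i)$. All constants may depend on $m$.

\subsection{A periodic random walk}
Let $\mathcal S$ be the set of vectors in $\Z^k$ with sum $0$ in which each odd residue modulo $k$ occurs twice. There are $2^m$ steps obeying (R) at each time. Choose one uniformly, and let $K$ be the transition kernel on $\mathcal S$ of two consecutive steps. Since (R) is reversible, $K$ is symmetric and positive semidefinite. It is invariant under the permutation group $S_k$ and under the lattice $\mathcal Z=\{z\in k\Z^k:\sum z_i=0\}$, and $\mathcal S/\mathcal Z$ is finite.

The kernel is irreducible. To see this, encode a step between $\xi\in\mathcal S$ and $\xi'$ by the vector with entries $\max(\xi_i,\xi_i')$. This identifies steps with integer vectors that have sum $m$ and distinct residues modulo $k$. Applying $s_r$ to the entries gives a step that shares an endpoint with the given one. The affine symmetric group, generated by the $s_r$, is transitive on these vectors.

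For increasing $\xi$, let $p_n(\xi)$ be the probability of returning to $\xi$ after $2n$ steps without two paths meeting. Exchanging the tails of two paths at a first meeting preserves (R). The reflection argument of \cite{KarM59} therefore gives
\begin{equation}\label{refl}
p_n(\xi)=\frac1{k!}\sum_{\sigma,\pi\in S_k}\sgn(\sigma\pi)\,K^n(\sigma\xi,\pi\xi),\qquad N(n,m)=4^{mn}p_n(\xi^0).
\end{equation}

\subsection{Fourier analysis}
For $\theta\in\R^k$ with sum $0$, let $K_\theta u=e^{-\imath\theta\cdot\xi}K(e^{\imath\theta\cdot\xi}u)$ act on $\mathcal Z$-periodic functions $u$. This is a finite positive semidefinite matrix that depends analytically on $\theta$. For a unit vector $u$ and $\psi=e^{\imath\theta\cdot\xi}u$, we have
\[
1-u^\HH K_\theta u=\frac12\sum_{\xi\in\mathcal S/\mathcal Z}\ \sum_{\eta\in\mathcal S}K(\xi,\eta)\,|\psi(\xi)-\psi(\eta)|^2\ \ge\ c\sum_z|e^{\imath\theta\cdot z}-1|^2 ,
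\]
where $c>0$ and $z$ runs through a basis of $\mathcal Z$. The inequality follows by joining each representative $\xi$ to $\xi+z$ by a fixed chain of transitions. Thus $\|K_\theta\|<1$ on the torus dual to $\mathcal Z$, except at $\theta=0$, where $1$ is a simple eigenvalue.

Near $0$, the largest eigenvalue $\rho(\theta)$ is analytic and has a nondegenerate maximum $\rho(0)=1$. Its eigenvector $u_\theta$, normalized to have mean $1$, is analytic with $u_0=1$. Put $\psi_\theta=e^{\imath\theta\cdot\xi}u_\theta$. Fourier inversion in \eqref{refl} gives, up to an exponentially small error,
\[
p_n(\xi)=\frac1{k!}\int_{|\theta|<\varepsilon}\rho(\theta)^n\,\Big|\sum_\sigma\sgn(\sigma)\,\psi_\theta(\sigma\xi)\Big|^2\,\frac{d\theta}{\|u_\theta\|^2},
\]
where $d\theta$ is normalized Haar measure.

Since $\psi_{\sigma\theta}(\sigma\xi)=\psi_\theta(\xi)$, the inner sum is an alternating analytic function of $\theta$. It therefore equals $\Delta(\theta)\big(g(\xi)+O(|\theta|)\big)$ for some function $g$. The lowest order term of $\det(e^{\imath\theta_i\xi_j})$ is a nonzero multiple of $\Delta(\theta)\Delta(\xi)$, and the Taylor coefficients of $u_\theta$ are bounded in $\xi$. Comparing the terms of degree $\binom k2$ in $\theta$ gives
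\begin{equation}\label{g}
g(\xi)=c'\Delta(\xi)+O\big(|\xi|^{\binom k2-1}\big),\qquad c'\ne0 .
\end{equation}
The integral has dimension $k-1$, and $\Delta(\theta)^2$ has degree $k(k-1)$. Laplace's method thus yields, for fixed $\xi$,
\begin{equation}\label{laplace}
p_n(\xi)=\big(b\,|g(\xi)|^2+o(1)\big)\,n^{-(k^2-1)/2},\qquad b>0 .
\end{equation}

\subsection{Positivity of the constant}
It remains to show that $g(\xi^0)\ne0$. We construct a nonintersecting family that leads from $\xi^0$ to a vector with large gaps. Rule (R) is satisfied if every path keeps its direction, and also if two paths with congruent heights both reverse while the others keep theirs.

Let $M$ be a large multiple of $m$. Let the lower $m$ paths descend and the upper $m$ paths ascend for $mM$ steps. Then, for $i=1,\dots,m-1$ in turn, continue until the height of path $m+i$ is divisible by $m$. At that time it is congruent to its mirror image. Reverse these two paths for $(m-i)M$ steps, and then reverse them again. Path $m+i$ loses the height $2(m-i)M$. For $i>1$ this is less than the path below it has already lost, and path $m+1$ stays above height $M$. So no paths meet. Add a last step if necessary to make the total number of steps even.

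We arrive at some $\eta\in\mathcal S$ with $|\eta|=O(M)$ whose gaps are all at least $M$. By \eqref{g}, $g(\eta)\ne0$ for large $M$. Fix such an $M$, and let $2n_0$ be the length of the family. Using the family and its reversal, we get $p_{n+2n_0}(\xi^0)\ge4^{-2mn_0}p_n(\eta)$. By \eqref{laplace} this forces $g(\xi^0)\neq0$, and Theorem~\ref{growth} follows with $\gamma_m=b\,|g(\xi^0)|^2$. \qed

\end{document}
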